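# The Critical Degree of Augmentation in MCMC Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCMC maximum likelihood, also known as data cloning, uses $J$ copies of the latent states to sample from the $J$th power of the likelihood. We determine for which $J$ this distribution, restricted to a compact parameter set, gives valid inference as the sample size $T$ grows. Let the $d$ components of the score have moments of orders $q_1,\dots,q_d\ge2$, and put $s=\sum_i1/q_i$. For i.i.d. data, the mean of the draws is efficient in every regular model with these moments if and only if $J\le s/(s-1)$ when $s>1$, and if and only if $J=O(T^{(d-2)/(2d-2)})$ when $s=1$. There is no restriction when $s<1$. The standard errors are valid in every such model if and only if $J$ is also bounded. For dependent data, every fixed $J$ strictly below the threshold is valid under local asymptotic normality and a testing condition. The multivariate variance-gamma model exhibits the threshold. Finally, a modified algorithm that also copies the parameter is valid for all $J$, with no moment condition on the score.

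JEL Classification: C11, C13, C15, C58

Key words: MCMC, Maximum Likelihood, Data Cloning, Efficiency, Bernstein–von Mises Theorem, Sobolev Inequality, Variance-Gamma.

## 1 Introduction

The likelihood of a latent state model is an integral that can seldom be evaluated, let alone maximized. Jacquier, Johannes and Polson (2007), henceforth JJP, avoid both tasks by running a Markov chain on the parameter and $J$ copies of the states.[1] The parameter draws have density proportional to $\mathcal L(\theta)^J\mu(\theta)$, where $\mu$ is a dominating density. Their mean is the estimate, and $J$ times their variance gives the standard errors. JJP hold the data fixed and show that these quantities approach the maximum likelihood estimate (MLE) and the inverse observed information as $J$ grows. This leaves open the question that matters for inference: for which $J$ is the estimate efficient, and for which $J$ are its standard errors right?

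The two ends of the range behave differently. At $J=1$ the estimate is a posterior mean, which is efficient under very weak conditions (Le Cam, 1970; van der Vaart, 1998, Chapter 10). At $J=\infty$ it is the MLE, which can be captured by narrow peaks of the likelihood and be inconsistent (Bahadur, 1958; Ferguson, 1982). Somewhere in between, the method must lose the first behavior and acquire the second.

In this paper we locate the transition. It depends on the index $s=\sum_i1/q_i$, where $q_i$ is the number of moments of the $i$th score. For regular i.i.d. models on a compact parameter set, and $s>1$, efficiency is guaranteed up to and including $J=s/(s-1)$. One more copy can make the estimate inconsistent, even when the likelihood is infinitely differentiable. For $s=1$ we find the exact rate at which $J$ may grow with $T$. We also show that the standard errors are guaranteed only for bounded $J$. For dependent data we prove validity strictly below the threshold, assuming local asymptotic normality and the existence of tests.

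The closest earlier result is that of Ibragimov and Has'minskii (1981, Chapters I and III). They treat the two endpoints, and obtain efficiency of the MLE when the score has more than $d$ moments. This is the case $s<1$ with equal $q_i$, and the idea of controlling the likelihood ratio process through moments of its increments is theirs. Results for intermediate powers include Chernozhukov and Hong (2003), Miller (2021) and Avella Medina et al. (2022). They assume a locally uniform quadratic expansion, together with either uniform separation of the criterion or concentration of the power posterior. Such assumptions exclude narrow peaks at the outset, so no threshold appears. Ray, Avella Medina and Rush (2026) study data-dependent and vanishing powers. To our knowledge, the limits on $J$ found here are new.

The threshold occurs in a standard model of asset returns. In the multivariate variance-gamma model with shape parameter above one, the method is efficient below the threshold, even when the likelihood is unbounded. Beyond it, the target density cannot be normalized. We also give a remedy that applies generally. If each copy of the states receives its own nearby copy of the parameter, the restrictions on $J$ disappear.

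Section 2 states the results. Section 3 treats the variance-gamma model, and Section 4 the two models simulated by JJP. Section 5 concludes. The theorems are proved in the Appendix.

[1] Doucet, Godsill and Robert (2002) use the same augmentation for maximum a posteriori estimation. Lele, Dennis and Lutscher (2007) call it data cloning.

## 2 Inference from the Augmented Likelihood

Let $Y=(Y_1,\dots,Y_T)$ be the data, $X$ the latent states, and $\theta$ a parameter in an open set $\Theta\subset\mathbb R^d$. The likelihood

$$\mathcal L_T(\theta)=\int p(Y|X,\theta)\,p(X|\theta)\,dX$$

is assumed positive and jointly measurable in $(\theta,Y)$. The data are generated under $\theta_0$. Throughout, $\mu$ is a bounded density with compact support $K\subset\Theta$, continuous and positive at $\theta_0$. We fix a compact neighborhood $K'\subset\Theta$ of $K$.

The invariant density of the parameter draws is

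$$\pi_J(\theta)\propto\mathcal L_T(\theta)^J\mu(\theta),\qquad J=1,2,\dots$$

Let $\hat\theta_J$ be its mean and $\hat\Omega_J$ be $J$ times its covariance matrix. These are the outputs of an ergodic chain run indefinitely. Let $\hat\theta_\infty$ be any maximizer of $\mathcal L_T$ over $K$.

### 2.1 The Choice of $J$ and the Moments of the Score

Fix $q=(q_1,\dots,q_d)\in[2,\infty)^d$ and define

$$s=\frac1{q_1}+\dots+\frac1{q_d}.$$

A scaling calculation suggests why $s$ matters. Suppose that the likelihood ratio has a peak of height $\lambda$ on a small box with sides $m^{1/q_i}$, and hence volume $m^s$. The peak contributes about $\lambda m^{s-1}$ to the $q_i$th moment of the $i$th score, integrated over $\theta$. Its $L^J$ norm is about $\lambda m^{s/J}$. The first quantity controls the second, as $m\to0$, exactly when $(J-1)s\le J$.

We use the following conditions.

*(A1) For almost every sample, $\theta\mapsto\mathcal L_T(\theta)$ is continuous as a map into $(0,\infty]$, and is finite and locally absolutely continuous on almost every line parallel to a coordinate axis. Moreover, $E_\theta|T^{-1/2}\partial_i\log\mathcal L_T(\theta)|^{q_i}$ is bounded over $i$, $T$ and $\theta\in K'$.*

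*(A2) There are a positive definite matrix $\mathcal I$ and statistics $\Delta_T\Rightarrow N(0,\mathcal I)$ such that, under $\theta_0$ and for every $u$,*

$$\log\frac{\mathcal L_T(\theta_0+u/\sqrt T)}{\mathcal L_T(\theta_0)}=u'\Delta_T-\tfrac12u'\mathcal Iu+o_p(1).$$

*(A3) There are events $E_{T,\rho}$, $\rho\ge1$, such that for every $r$,*

$$P_{\theta_0}(E_{T,\rho}^c)\le C_r\rho^{-r},\qquad P_\theta(E_{T,\rho})\le C_r\rho^{-r}\quad\text{for }\theta\in K',\ |\theta-\theta_0|\ge\rho/\sqrt T .$$

Condition (A1) allows an unbounded likelihood and involves no second derivatives. It can be checked without computing $\mathcal L_T$. When differentiation under the integral is legitimate, the score is the conditional expectation of the complete-data score, so Jensen's inequality transfers the moment bounds.

Condition (A2) is local asymptotic normality. Condition (A3) holds if some estimator $\tilde\theta$, however inefficient, has errors $\sqrt T(\tilde\theta-\theta)$ whose moments of every order are bounded over $T$ and $\theta\in K'$. One then takes $E_{T,\rho}=\{\sqrt T|\tilde\theta-\theta_0|<\rho/2\}$.

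### 2.2 Sampling Properties of the Algorithm

The method relies on three properties: efficiency, valid standard errors, and normality of the scaled draws. For $J=J_T$ and $T\to\infty$, we write them as follows, with all limits in probability.

- **(E)** $\sqrt T(\hat\theta_J-\theta_0)-\mathcal I^{-1}\Delta_T\to0$.
- **(S)** $T\hat\Omega_J\to\mathcal I^{-1}$.
- **(N)** The law of $\sqrt{JT}(\theta-\hat\theta_J)$ under $\pi_J$ tends to $N(0,\mathcal I^{-1})$ in total variation.

For finite $J$, each statement includes the assertion that $\pi_J$ exists with probability tending to one.

#### 2.2.1 Dependent Data

**Theorem 1:** *Assume (A1)–(A3).*

*(i) If $J$ is fixed and finite and $(J-1)s<J$, then (E), (S) and (N) hold.*

*(ii) If $s<1$, then (E) holds for every sequence $J_T\in\{1,2,\dots,\infty\}$.*

Part (i) does not require the MLE to be consistent, or the likelihood to have a finite maximum.

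#### 2.2.2 Exact Limits for Independent Data

Call an i.i.d. model $p(y|\theta)$ *regular of type $q$* if it has three properties:

1. It is identifiable, and differentiable in quadratic mean at every $\theta$ with nonsingular Fisher information.
2. The function $\theta\mapsto p(y|\theta)$ has the continuity properties in the first sentence of (A1).
3. For each $i$, $|\partial_i\log p(Y_1|\theta)|^{q_i}$ is uniformly integrable under $P_\theta$, uniformly over compact sets of $\theta$.

Such a model satisfies (A2), with $\mathcal I$ the Fisher information (van der Vaart, 1998, Theorem 7.2). We say that a property is *guaranteed* if it holds in every regular model of type $q$, for every $\theta_0$ and every admissible $\mu$.

**Theorem 2:** *Let $J_T\in\{1,2,\dots,\infty\}$.*

*(i) If $s>1$, then (E) is guaranteed if and only if $J_T\le s/(s-1)$ for all large $T$.*

*(ii) If $s=1$, then (E) is guaranteed if and only if $J_T=O\big(T^{(d-2)/(2d-2)}\big)$.*

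*(iii) If $s<1$, then (E) is guaranteed for every sequence $J_T$.*

*When the condition in (i) or (ii) fails, there is a regular model of type $q$, with a finite $C^\infty$ likelihood for every sample, in which $\hat\theta_{J_T}$ is inconsistent in case (i), and not $\sqrt T$-consistent in case (ii).*

**Theorem 3:** *Let each $J_T$ be finite. Then (S) is guaranteed if and only if $J_T$ is bounded and $(J_T-1)s\le J_T$ for all large $T$. In that case (N) is guaranteed as well. If $J_T$ is unbounded, (S) fails in some regular model whose score has moments of all orders.*

When $q_i=2$ for all $i$, so that only second moments of the score are assumed, Theorem 2 reads as follows.

| Number of parameters $d$ | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Efficiency guaranteed for | all $J$ | bounded $J$ | $J\le3$ | $J\le2$ | $J=1$ |

With three parameters and three moments, $J$ may grow like $T^{1/4}$ and no faster.

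Neither theorem conflicts with the limit theorem of JJP. A large $J$ reproduces the MLE and the observed information, including their failures. In particular, consistency of the observed information needs control of second derivatives. A bounded $J$ measures the spread of the likelihood over a neighborhood of radius $T^{-1/2}$ and needs no such control.

### 2.3 A Modified MCMC Algorithm

Fix $\tau>0$ and give copy $j$ its own parameter $\vartheta^j$. Consider the joint density proportional to

$$\prod_{j=1}^J p(Y|X^j,\vartheta^j)\,p(X^j|\vartheta^j)\,\mu(\vartheta^j)\exp\Big(-\frac{T|\vartheta^j-\theta|^2}{2\tau^2}\Big).$$

It can be sampled by alternating two steps.

1. For each $j$, update $(X^j,\vartheta^j)$ by an ordinary Bayesian MCMC step, with prior proportional to $\mu$ times the $N(\theta,\tau^2I_d/T)$ density.
2. Draw $\theta$ from $N\big(J^{-1}\sum_j\vartheta^j,\ \tau^2I_d/(JT)\big)$.

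The marginal density of $\theta\in\mathbb R^d$ is $\bar\pi_J\propto\bar{\mathcal L}^J$, where $\bar{\mathcal L}$ is the convolution of $\pi_1$ with $N(0,\tau^2I_d/T)$. Let $\bar\theta_J$ be its mean, let $\bar\theta_\infty$ maximize $\bar{\mathcal L}$, and put

$$\bar\Omega_J=J\operatorname{Var}_{\bar\pi_J}(\theta)-\tau^2I_d/T .$$

**Theorem 4:** *Assume only (A2) and (A3). For every sequence $J_T\in\{1,2,\dots,\infty\}$, the estimator $\bar\theta_{J_T}$ satisfies (E). If each $J_T$ is finite, then $\bar\Omega_{J_T}$ satisfies (S), and (N) holds for $\bar\pi_{J_T}$ and $\bar\theta_{J_T}$ with limiting covariance $\mathcal I^{-1}+\tau^2I_d$.*

Smoothing a likelihood to obtain an efficient maximizer is an established idea; see Weiss and Wolfowitz (1967) and Ionides (2005). Coupling replicas to a common center is used by Baldassi et al. (2016). The point of Theorem 4 is that this combination restores all three properties for arbitrary $J$.

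## 3 Application to a Random Volatility Model

In the variance-gamma model of Madan and Seneta (1990), the returns on $n\ge2$ assets are

$$Y_t=m+\sqrt{V_t}\,\Sigma^{1/2}\epsilon_t,\qquad \epsilon_t\sim N(0,I_n),\quad V_t\sim\text{Gamma}(\nu,1),$$

with all shocks independent. The shape $\nu>1$ is known, and $\theta=(m,\Sigma)$ with $\Sigma$ positive definite. The likelihood is unbounded when $2\nu\le n$; see Podgórski and Wallin (2015) for location estimation with unbounded densities.

**Proposition:** *Let $J$ be fixed and finite. If $J(n-2\nu)<n$, then (E), (S) and (N) hold. If $J(n-2\nu)\ge n$, then almost surely $\int\mathcal L_T^J\mu=\infty$ for all large $T$.*

**Proof:** With $z=(y-m)'\Sigma^{-1}(y-m)$, the density is

$$p(y|\theta)=c\,|\Sigma|^{-1/2}\int_0^\infty v^{\nu-1-n/2}e^{-v-z/(2v)}\,dv. \tag{1}$$

It is continuous into $(0,\infty]$. It is smooth off the set $\{m=y\}$, which almost every coordinate line avoids.

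The complete-data score for $m$ is $\Sigma^{-1/2}\epsilon_t/\sqrt{V_t}$, which has locally bounded moments of every order below $2\nu$. The complete-data score for $\Sigma$ is a polynomial in $\epsilon_t$. The observed scores inherit these moment bounds.

The complete-data information is finite and continuous, so the complete-data model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). This property passes to the law of any statistic, here $Y_t$ (Le Cam and Yang, 1988). The mean $m$ and covariance $\nu\Sigma$ of $Y_t$ identify $\theta$ and have a Jacobian of full rank. Since derivatives of moments are covariances with the score, the information is nonsingular.

The model is therefore regular of types $q$ for which $s$ is arbitrarily close to $n/(2\nu)$. If $J(n-2\nu)<n$, we can choose one with $(J-1)s<J$, and Theorems 2 and 3 apply.

For the converse, restrict the integral in (1) to $z<v<2z$. This gives $p(y|\theta)\ge c|y-m|^{2\nu-n}$ for $m$ near $y$, locally uniformly in $\Sigma$. The density $\mu$ is bounded below on an open product neighborhood $U\times U'$ of $(m_0,\Sigma_0)$, and almost surely some $Y_t$ falls in $U$. The other factors of the likelihood are bounded below there. Finally, $|Y_t-m|^{-J(n-2\nu)}$ is not integrable over $U$. ∎

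For example, take $\nu=2$, which gives an excess kurtosis of 1.5. Five assets allow $J\le4$, six or seven allow $J\le2$, and eight or more allow only $J=1$. JJP use the dominating measure to remove degeneracies of the likelihood. That cannot work here, because the singularities lie at the observations and these accumulate at the true location. The algorithm of Section 2.3 is valid in this model for every $n$ and $J$.

## 4 Application to the Jump-Diffusion and Stochastic Volatility Models

The discretized jump-diffusion studied by JJP has i.i.d. returns with law

$$(1-\lambda)N(m,\Sigma)+\lambda N(m+m_z,\Sigma+\Sigma_z).$$

Let $0<\lambda<1$, and let $\Sigma$ and $\Sigma_z$ be positive definite. The density is smooth and its score has locally bounded moments of all orders. The model is identifiable, because normal mixtures are identifiable (Yakowitz and Spragins, 1968) and the components are ordered by their covariances.

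A null direction of the information would give $P_1\phi_1+P_2\phi_2\equiv0$, with $P_1,P_2$ polynomials and $\phi_1,\phi_2$ the component densities. The ratio $\phi_1/\phi_2$ has Gaussian decay, so both polynomials vanish and the direction is zero.

Thus the model is regular with $s<1$, and every $J$ is efficient on compact parameter sets, as classical theory would lead one to expect.

In the stationary log-stochastic volatility model, the complete-data score is a centered quadratic polynomial in Gaussian variables with variance $O(T)$. Its normalized moments of all orders are bounded, so (A1) holds for every $q$. Theorem 1(ii) therefore places no restriction on $J$ at any parameter where (A2) and (A3) hold. We do not verify those two conditions for this model.

## 5 Conclusion

The degree of augmentation affects the statistical properties of MCMC maximum likelihood. For regular i.i.d. models on compact parameter sets, we have found the exact range of $J$ that guarantees efficiency, and the exact range that guarantees valid standard errors. Both are determined by the moments of the score. Under local asymptotic normality and a testing condition, copying the parameter along with the states removes the restrictions.

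The necessity statements concern classes of models, and a particular model may tolerate more copies. For dependent data we have not treated the boundary $(J-1)s=J$. All results describe the invariant distribution, and the length of chain needed to reach it is a separate question.

## Appendix: Proofs

Constants $C$ and $c$ may change from line to line. We write $\bar q=\max_iq_i$, and $|U|$ for the Lebesgue measure of a set $U$.

### A.1 An embedding inequality

The first lemma is a variant of the anisotropic Sobolev inequality of Troisi (1969) and the borderline inequality of Trudinger (1967). The proof uses truncation between level sets, as in Tartar (1998). Splitting each derivative into two parts is what later gives the exact rate in Theorem 2(ii).

**Lemma 1:** *Fix exponents $q_i>1$, with $s=\sum_i1/q_i$, and fix $\kappa>1$ and $\varepsilon>0$. There is $\eta>0$ with the following property. Let $f:\mathbb R^d\to[0,\infty]$ be Borel, vanish outside a bounded set, and be finite and absolutely continuous on almost every coordinate line. Suppose that $|\partial_if|\le A_i+B_i$ on $\{f>0\}$, where $A_i,B_i\ge0$, and that*

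$$a:=\int_{f>0}e^f\Big(1+\sum_iA_i^{\kappa q_i}\Big)\le\eta,\qquad b_i:=\int_{f>0}e^fB_i^{q_i}\le\eta .$$

*Then $\|e^f-1\|_J\le\varepsilon$ for $J\in[1,\infty]$ in each of these cases:*

*(a) $s<1$;*

*(b) $s>1$ and $J\le s/(s-1)$;*

*(c) $s=1$, $J<\infty$ and $J^{d-1}\prod_ib_i^{1/q_i}\le\eta$.*

**Proof:** Take $\eta<1$. Since $|\{f>0\}|\le\eta$, the norm increases with $J$. Let $k_0$ be the largest integer with $2^{-k_0}\ge\eta$. For $k\ge k_0$ define

$$t_k=\inf\{t\ge0:|\{f>t\}|\le2^{-k}\},\qquad\delta_k=\min(t_{k+1}-t_k,1),\qquad\lambda_k=e^{t_{k+1}},$$

and $D_k=\{t_{k+1}-\delta_k<f<t_{k+1}\}$. Then $t_{k_0}=0$, the sets $D_k$ are disjoint, $|D_k|\le2^{-k}$, and $e^f\ge\lambda_k/e$ on $D_k$. Passing to the decreasing rearrangement of $f$ gives, for finite $J$,

$$\int(e^f-1)^J\le\sum_{k\ge k_0}2^{-k-1}(\lambda_k-1)^J. \tag{2}$$

If $\delta_k>0$, the set $U=\{f\ge t_{k+1}\}$ has measure at least $2^{-k-1}$. Let $U_i$ be its projection along axis $i$. On almost every line in direction $i$ that meets $U$, the function $f$ runs through the interval $(t_{k+1}-\delta_k,t_{k+1})$. Hence $\delta_k|U_i|\le\int_{D_k}|\partial_if|$. The inequality $|U|^{d-1}\le\prod_i|U_i|$ of Loomis and Whitney (1949), with $|U_1|=1$ when $d=1$, yields

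$$\delta_k^d\le C\,2^{k(d-1)}\prod_i\int_{D_k}|\partial_if|. \tag{3}$$

Put $e_k=\int_{D_k}e^f\sum_i|\partial_if|^{q_i}$, so that $\sum_ke_k\le C\eta$. By Hölder's inequality, the $i$th integral in (3) is at most $C2^{-k(1-1/q_i)}(e_k/\lambda_k)^{1/q_i}$. Therefore

$$\delta_k^d\le C\,2^{k(s-1)}(e_k/\lambda_k)^s. \tag{4}$$

*Case (a).* By (4), $\delta_k\le C\eta^{s/d}2^{-k(1-s)/d}$. For small $\eta$ this is below one, so $\delta_k=t_{k+1}-t_k$. Summing gives $\|f\|_\infty\le C\eta^{s/d}$.

*Case (b).* Take $J=s/(s-1)$ and $x_k=2^{-k}\lambda_k^J$, with $\lambda_{k_0-1}=1$. If $\delta_k\le J^{-1}\log(3/2)$, then $x_k\le\frac34x_{k-1}$. Otherwise (4) gives $x_k\le Ce_k^J$. In either case $x_k\le\frac34x_{k-1}+Ce_k^J$. Thus $\sum_{k\ge k_0}x_k\le C(\eta+\eta^J)$, and (2) gives the result.

*Case (c).* Put $b_{ik}=\int_{D_k}B_i^{q_i}$ and $\gamma=(1-1/\kappa)/\bar q$. Applying Hölder's inequality to $A_i$ and $B_i$ separately,

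$$\int_{D_k}|\partial_if|\le2^{-k(1-1/q_i)}\big(2^{-\gamma k}+b_{ik}^{1/q_i}\big).$$

Both terms in the bracket are at most one. Since $s=1$, (3) gives

$$\delta_k^d\le C(2^{-\gamma k}+w_k),\qquad w_k=\prod_ib_{ik}^{1/q_i}.$$

Hölder's inequality for sums gives $\sum_kw_k\le\prod_ib_i^{1/q_i}\le\eta J^{1-d}$. For small $\eta$ all $\delta_k$ are below one, and so

$$t_{k+1}=\sum_{j=k_0}^k\delta_j\le C\eta^{\gamma/d}+C\eta^{1/d}\Big(\frac{k+1}J\Big)^{1-1/d}\le\frac{\eta'}2\Big(1+\frac{k+1}J\Big),$$

where $\eta'\to0$ as $\eta\to0$. For $\eta'\le1$, convexity gives $e^t-1\le\eta'e^{t/\eta'}$. By (2),

$$\int(e^f-1)^J\le(\eta'\sqrt e)^J\sum_{k\ge0}(\sqrt e/2)^{k+1}\le5(\eta'\sqrt e)^J.$$

Hence $\|e^f-1\|_J\le5\sqrt e\,\eta'$. ∎

### A.2 The likelihood ratio in $L^J$

Write $\theta_u=\theta_0+u/\sqrt T$, and let $P_u$ and $E_u$ refer to $\theta_u$. Define

$$Z_T(u)=\frac{\mathcal L_T(\theta_u)}{\mathcal L_T(\theta_0)},\qquad\Gamma_T(u)=\exp\big(u'\Delta_T-\tfrac12u'\mathcal Iu\big).$$

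Then $E_0[Z_T(u)F]=E_u[F]$ for every statistic $F\ge0$.

Tile $\mathbb R^d$ by closed unit cubes $Q$, and let $Q^*$ be the concentric cube of side three. Let $K_T$ be the union of the cubes that meet $\sqrt T(K-\theta_0)$. For large $T$, we have $\theta_u\in K'$ whenever $u\in Q^*$ and $Q\subset K_T$.

**Lemma 2:** *Assume (A2) and the first sentence of (A1). Let $q_i>1$ and $\kappa>1$, and suppose that $|\partial_i\log Z_T|\le A_i+B_i$ for nonnegative random fields $A_i,B_i$. Let $\beta_{iT}>0$ tend to zero and put*

$$H_T(u)=1+\sum_iA_i(u)^{\kappa^2q_i}+\sum_i\beta_{iT}^{-1}B_i(u)^{q_i}.$$

*Suppose that there are events $E_{T,\rho}$, $\rho=0,1,\dots$, with $E_{T,0}$ the sure event, such that for every $r$,*

$$P_0(E^c_{T,\rho})\le C_r(1+\rho)^{-r},\qquad E_u\big[1_{E_{T,\rho}}H_T(u)\big]\le C_r(1+\rho)^{-r}, \tag{5}$$

*the latter for almost all $u$ with $|u|\ge\rho$ and $\theta_u\in K'$. If $s>1$, let $J_T\le s/(s-1)$. If $s=1$, let $J_T^{d-1}\prod_i\beta_{iT}^{1/q_i}\to0$. If $s<1$, let $J_T$ be arbitrary. Then, for every $r$,*

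$$\big\|(1+|u|)^r(Z_T-\Gamma_T)_+\big\|_{L^{J_T}(K_T)}\to0\quad\text{in probability.} \tag{6}$$

*For $J_T=1$, (6) follows from (A2) and (A3) alone.*

**Proof:** Let $\mathcal E_Q=\int_{Q^*}Z_TH_T$. Let $0\le\chi\le1$ be a translate of a fixed Lipschitz function, equal to one on $Q$ and supported in the interior of $Q^*$. For a positive function $R$ on $Q^*$, set

$$f=\big(\log R+\kappa^2\bar q\log\chi\big)_+,$$

with $f=0$ where $\chi=0$. Then $e^f-1=(R-1)_+$ on $Q$. The cutoff adds at most $C/\chi$ to $|\partial_if|$. We absorb this term into $A_i$, noting that $e^f\chi^{-\kappa^2q_i}\le R$ on $\{f>0\}$.

*Distant cubes.* Take $R=Z_T/(C_0\mathcal E_Q)$. Then $a\le C/C_0$ and $b_i\le\beta_{iT}/C_0$. For a large constant $C_0$ and large $T$, Lemma 1 with $\varepsilon=1$ gives

$$\|Z_T\|_{L^{J_T}(Q)}\le2C_0\,\mathcal E_Q .$$

Let $\rho_Q$ be the integer part of the distance from the origin to $Q^*$. By (5), Fubini's theorem and Markov's inequality,

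$$P_0\big(\mathcal E_Q>(1+\rho_Q)^{-r-d-1}\big)\le C(1+\rho_Q)^{-d-1}.$$

Sum over the cubes with $\rho_Q\ge\rho_0$. Outside an event of probability $O(1/\rho_0)$, these cubes contribute $O(1/\rho_0)$ to the norm in (6), uniformly in large $T$.

*A fixed cube.* Take $R=Z_T/((1+\varepsilon)\Gamma_T)$, and absorb $|\partial_i\log\Gamma_T|$ into $A_i$ as well. On $Q^*$, the function $\log\Gamma_T$ and its gradient are uniformly $O_p(1)$. Also $\mathcal E_Q=O_p(1)$, by (5) with $\rho=0$.

Condition (A2) makes $P_u$ contiguous to $P_0$. Dominated convergence then gives

$$E_0\int_{Q^*}Z_T1\{Z_T>(1+\varepsilon)\Gamma_T\}\,du=\int_{Q^*}P_u\big(Z_T(u)>(1+\varepsilon)\Gamma_T(u)\big)\,du\to0. \tag{7}$$

Thus $\int_{f>0}e^f=o_p(1)$. Since $\int_{f>0}e^fA_i^{\kappa^2q_i}=O_p(1)$, Hölder's inequality gives $a=o_p(1)$. Moreover $b_i=O_p(\beta_{iT})$. By Lemma 1, $\|(R-1)_+\|_{L^{J_T}(Q)}\le\varepsilon$ with probability tending to one. Finally,

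$$(Z_T-\Gamma_T)_+\le\Gamma_T\big(\varepsilon+(1+\varepsilon)(R-1)_+\big).$$

As $\varepsilon$ is arbitrary, each fixed cube contributes $o_p(1)$, and (6) follows.

For $J_T=1$, use $\int_QZ_T$ in place of $\mathcal E_Q$ on distant cubes, and (7) on fixed cubes. Only (A2) and (A3) are then needed. ∎

### A.3 Sufficiency in Theorems 1, 2 and 3

*Statement (6) implies (E), and implies (S) and (N) for bounded $J_T$.* By (A2) and Fubini's theorem, $Z_T-\Gamma_T\to0$ in measure on bounded sets, in probability. Since $\Delta_T$ is tight, a subsequence argument reduces the claim to non-random sequences along which this convergence and (6) hold, $\Delta_T$ converges, and $J_T$ is either a finite constant or tends to infinity. Let $\Gamma$ be the limit of $\Gamma_T$. Its maximizer is $\hat u=\lim\mathcal I^{-1}\Delta_T$. Set $Z_T=0$ outside $K_T$.

Suppose that $J$ is a finite constant. The negative part of $Z_T-\Gamma_T$ is at most $\Gamma_T$, so dominated convergence and (6) give $(1+|u|)^r(Z_T-\Gamma)\to0$ in $L^J$. Hence

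$$\int(1+|u|)^r\,\big|Z_T^J\mu(\theta_u)-\Gamma^J\mu(\theta_0)\big|\,du\to0\quad\text{for every }r. \tag{8}$$

The function $\Gamma^J$ is proportional to the $N(\hat u,(J\mathcal I)^{-1})$ density. This proves (E), (S) and (N).

Suppose that $J=J_T\to\infty$ through finite values, and fix $\varepsilon>0$. By (6) and the triangle inequality in $L^J$,

$$\limsup\Big(\int_{|u-\hat u|\ge\varepsilon}(1+|u|)Z_T^J\mu(\theta_u)\,du\Big)^{1/J}\le\sup_{|u-\hat u|\ge\varepsilon}\Gamma(u)<\Gamma(\hat u).$$

Convergence in measure near $\hat u$ gives $\liminf(\int Z_T^J\mu(\theta_u)du)^{1/J}\ge\Gamma(\hat u)$. The ratio of the two integrals therefore tends to zero, which proves (E). When $J_T=\infty$, continuity makes (6) a pointwise bound, and the same comparison applies to the suprema.

*Proof of Theorem 1.* Apply Lemma 2 with exponents $q_i/\kappa^3$ in place of $q_i$, and with $A_i=|\partial_i\log Z_T|$, $B_i=0$ and $\beta_{iT}=1/T$. The new index is $\kappa^3s$. Choose $\kappa>1$ so close to one that the new exponents exceed one, and either $\kappa^3s<1$, if $s<1$, or $(J-1)\kappa^3s\le J$, if $s\ge1$. Hölder's inequality and (A1) give

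$$E_u\big[1_{E_{T,\rho}}A_i^{q_i/\kappa}\big]\le C\,P_u(E_{T,\rho})^{1-1/\kappa}.$$

So (A3) implies (5). ∎

*Sufficiency in Theorems 2 and 3.* Here we use the exponents $q_i$ themselves and $\kappa=2$. Let $\xi_{it}=T^{-1/2}\partial_i\log p(Y_t|\theta_u)$, and set

$$A_i=\Big|\sum_t\xi_{it}1\{|\xi_{it}|\le1\}\Big|,\qquad B_i=\sum_t|\xi_{it}|1\{|\xi_{it}|>1\}.$$

For almost every $u$, the $\xi_{it}$ are centered under $P_u$, and $\sum_tE_u\xi_{it}^2\le C$. The sum in $A_i$ thus has bounded summands, bounded mean and bounded variance. By Bernstein's inequality, each of its moments is bounded.

Uniform integrability gives positive numbers $\omega_T\to0$ such that

$$\sum_tE_u|\xi_{it}|^{q_i}1\{|\xi_{it}|>1\}\le\beta_{iT}:=T^{1-q_i/2}\omega_T .$$

The same bound holds for $E_uB_i$. For independent $\zeta_t\ge0$, the inequality of Rosenthal (1970) states that $E(\sum\zeta_t)^q\le C_q\{\sum E\zeta_t^q+(\sum E\zeta_t)^q\}$. Hence $E_uB_i^{q_i}\le C\beta_{iT}$.

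Next we construct the tests. There is a bounded vector function $\varphi(y)$ with

$$|E_\theta\varphi-E_{\theta_0}\varphi|\ge c|\theta-\theta_0|\quad\text{on }K'.$$

Near $\theta_0$, a truncation of the score at $\theta_0$ does this, by differentiability in quadratic mean and nonsingularity. Every other point of $K'$, together with a neighborhood, is separated from $\theta_0$ by an indicator function. By compactness, finitely many indicators suffice.

For $\rho\ge1$, let $E^{(1)}$ and $E^{(2)}$ be the events that the average of $\varphi$ over the first and the second half of the sample lies within $c\rho/(2\sqrt T)$ of $E_{\theta_0}\varphi$. Let $E_{T,\rho}$ be their intersection. By Hoeffding's inequality, $P_0(E^c_{T,\rho})$ and $P_u(E^{(j)})$, for $|u|\ge\rho$, are at most $Ce^{-c'\rho^2}$. In particular (A3) holds.

The terms of (5) that involve $A_i$ follow from the Cauchy–Schwarz inequality. For $B_i$, split the sum as $B_i^{(1)}+B_i^{(2)}$ over the two halves. Independence gives

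$$E_u\big[1_{E_{T,\rho}}B_i^{q_i}\big]\le C\sum_{j=1,2}E_u\big[(B_i^{(j)})^{q_i}\big]\,P_u(E^{(3-j)})\le C\beta_{iT}e^{-c'\rho^2}.$$

This proves (5) with no loss of moments.

Lemma 2 now covers $s<1$, and $s>1$ with $J_T\le s/(s-1)$. If $s=1$, then $\prod_i\beta_{iT}^{1/q_i}=T^{1-d/2}\omega_T$, so it covers $J_T=O(T^{(d-2)/(2d-2)})$. This includes every bounded sequence, because $s=1$ forces $d\ge2$. ∎

### A.4 Proof of Theorem 4

We need a standard form of Laplace's method.

**Lemma 3:** *Let $0\le F_T\le C(1+|u|)^{-d-3}$, and let $\log F_T\to\Lambda$ in $C^2$ on compact sets. Suppose that $\Lambda$ has a unique maximizer $u^*$, with $-\Lambda''(u^*)$ positive definite. Then, for large $T$, $F_T$ has a unique maximizer $u_T$, and $u_T\to u^*$. If $J_T\to\infty$ and $u$ has density proportional to $F_T^{J_T}$, then $\sqrt{J_T}(u-u_T)$ converges to $N(0,(-\Lambda''(u^*))^{-1})$ in total variation and in its first two moments.*

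**Proof:** On a small ball around $u^*$, the functions $\log F_T$ are eventually uniformly strongly concave. Outside the ball, $F_T\le(1-c)\max F_T$. This gives the assertion about $u_T$.

In the variable $v=\sqrt{J_T}(u-u_T)$, the function $(F_T/F_T(u_T))^{J_T}$ tends to $\exp(v'\Lambda''(u^*)v/2)$. It is at most $e^{-c|v|^2}$ on the ball. Its integral against $1+|v|^2$ outside the ball is at most $CJ_T^{d/2+1}(1-c)^{J_T-1}$. Dominated convergence completes the proof. ∎

Under (A2) and (A3), statement (8) holds for $J=1$. As before, pass to non-random sequences. Let $F_T$ be the density $\bar{\mathcal L}$ expressed in the variable $u$. It is the convolution of the rescaled $\pi_1$ with $N(0,\tau^2I_d)$. Let $F$ be the $N(\hat u,\mathcal I^{-1}+\tau^2I_d)$ density.

We have $1+|u|\le(1+|v|)(1+|u-v|)$, and every derivative of the normal kernel decays rapidly. So (8) gives

$$\sup_u(1+|u|)^r|\partial^\alpha(F_T-F)(u)|\to0$$

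for every $r$ and every multi-index $\alpha$. For constant $J$ it follows that $F_T^J\to F^J$ in $L^1$ with every polynomial weight. For $J_T\to\infty$, or $J_T=\infty$, apply Lemma 3. In all cases the rescaled estimator tends to $\hat u$. For finite $J_T$, the scaled draws have the stated normal limit, with convergence of their covariance. ∎

### A.5 Necessity in Theorems 2 and 3

Take $\Theta=\mathbb R^d$, $\mu$ uniform on $K=[0,1]^d$, and $\theta_0$ the center of $K$.

*The models.* An observation is a triple $(N,k,W)$. Here $N\sim N(\theta,I_d)$, independently of $(k,W)$. The class $k\in\{0,1,\dots\}$ has probabilities $\varepsilon_k$ that do not depend on $\theta$. Given $k$, the variable $W$ lies on a torus $\mathbb R^d/\ell_k\mathbb Z^d$ and has density $h_k(w-\theta)$ with respect to the uniform distribution. Each $h_k$ is positive and $C^\infty$, and $h_0=1$.

Let $\mathcal J(h)$ be the average over the torus of $h\sum_i|\partial_i\log h|^{q_i}$. If $\sum_k\varepsilon_k\mathcal J(h_k)<\infty$, the model is regular of type $q$. Indeed, the law of the score does not depend on $\theta$ and has the required moments. The information is constant and at least $I_d$, and $N$ identifies $\theta$. Lemma 7.6 of van der Vaart (1998) gives differentiability in quadratic mean.

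*The induction.* We add the classes one at a time, taking their probability from class 0. At stage $k$ we choose a sample size $T_k>T_{k-1}$, with $T_0=1$, and a new class satisfying

$$\varepsilon_k\le2^{-k-1}/T_{k-1},\qquad\varepsilon_k\mathcal J(h_k)\le2^{-k}. \tag{9}$$

A sample of size $T_k$ from the final model contains no later class with probability at least $1-2^{-k}$. On that event its likelihood agrees with that of the stage-$k$ model, up to a constant factor. It therefore suffices to produce a failure at each stage with probability at least $1/6$.

Let $M$ be the model before stage $k$, and let $Z_T^M$, $\Gamma_T$ and $\mathcal I$ refer to it. Its score has all moments, so (6) holds with $J=\infty$. Thus, on $K_T$ and for every $r$,

$$Z_T^M(u)\le O_p(1)(1+|u|)^{-r}. \tag{10}$$

Its log density has bounded second and third derivatives. By Taylor's theorem and the law of large numbers, $\log Z_T^M-\log\Gamma_T\to0$ in probability, in $C^2$ on compact sets.

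A sample from the enlarged model is obtained from a sample from $M$ by independently relabeling class-0 observations and giving them fresh values $W_t$. Writing $(\varepsilon,h)$ for the new class, the likelihood is proportional to

$$Z_T^M(u)\prod_{t\text{ relabeled}}h(W_t-\theta_u). \tag{11}$$

The number of factors is Binomial$(T,\varepsilon)$. For $\varepsilon=1/T$, it equals one with probability at least $1/e$.

**Case 1: $s>1$ and $J_T>s/(s-1)$ infinitely often.** Let $0\le\psi\le1$ be smooth, supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. Take period one and, on the cell centered at the origin,

$$h(x)\propto1+m^{1-s}\,\psi\big(x_1/m^{1/q_1},\dots,x_d/m^{1/q_d}\big)^{\bar q}.$$

The peak has mass $O(m)$, so $h$ tends to the uniform density in $L^1$ as $m\to0$. We have $h|\partial_i\log h|^{q_i}\le Cm^{-s}$ on a set of volume $O(m^s)$, and it is zero elsewhere. Hence $\mathcal J(h)\le C$ uniformly in small $m$.

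Fix a large $T$ with $J=J_T>s/(s-1)$, so that (9) holds with $\varepsilon=1/T$. Now let $m\to0$. The $L^J$ norm of the peak is at least $cm^{1-s+s/J}$, which tends to infinity. The function $Z_T^M$ is continuous and positive. So, when (11) has exactly one factor, $\pi_J$ collapses onto $W$ modulo one. If $J=\infty$, the maximizer does the same.

This point is asymptotically uniform on $K$, and its first coordinate is at least $1/4$ from that of $\theta_0$ with probability $1/2$. Note that $1/(2e)>1/6$. For small $m$, with probability at least $1/6$, we thus have $|\hat\theta_J-\theta_0|\ge1/5$ and, if $J$ is finite, $T\|\hat\Omega_J\|\le1/k$. In the final model the estimator is inconsistent and (S) fails.

**Case 2: $s=1$ and $J_T/T^{(d-2)/(2d-2)}\to\infty$ along a subsequence.** We use an anisotropic version of the truncated logarithms of Moser (1971). Fix $\rho=5k$ and $H>d\rho^2\|\mathcal I\|$, and let $T\to\infty$ along the subsequence. Put $J=J_T$, $a=2/\min(J,T)$, $m=T^{-\bar q/2}$, and

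$$g(x)=\max_i|x_i/a|^{q_i},\qquad f(x)=\min\big\{H,\ a\,(\log(m/g(x)))_+\big\}.$$

Since $s=1$, we have $|\{g<v\}|=(2a)^dv$. The gradient of $f$ vanishes outside $\{me^{-H/a}\le g\le m\}$, and there $|\partial_if|^{q_i}\le C/g$. Therefore

$$\int|\partial_if|^{q_i}\le CHa^{d-1}.$$

The support of $f$ lies in $[-a/\sqrt T,a/\sqrt T]^d$, and $f=H$ on a box of volume $(2a)^dme^{-H/a}$. Mollifying at a small enough scale makes $f$ smooth and preserves these bounds up to constant factors.

Let $h\propto e^f$, extended with period $\rho/\sqrt T$, and let $\varepsilon=1/T$. Then

$$\varepsilon\mathcal J(h)\le CHe^H\rho^{-d}\,T^{d/2-1}a^{d-1}\to0,$$

so (9) holds for large $T$. Also $h$ tends to the uniform density in $L^1$.

Condition on (11) having exactly one factor. In the variable $u$, that factor is proportional to a function equal to one, except on peaks of radius $O(a)\to0$ centered on a lattice $\xi+\rho\mathbb Z^d$. The shift $\xi$ is asymptotically uniform and independent of $Z_T^M$. All peaks have the same $L^J$ norm $w$, and

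$$w\ge e^H\big(c\,a^dT^{(d-\bar q)/2}e^{-H/a}\big)^{1/J}\ge e^{H/2-o(1)}.$$

The last step uses $H/a\le HJ/2$, together with $\bar q=d$ if $d=2$, and $J\ge T^{1/4}$ eventually if $d\ge3$.

By the Skorokhod representation we may suppose that $\Gamma_T\to\Gamma$ and that $\xi$ converges. Almost surely $\Gamma$ has a unique maximizer $z^*$ on the limiting lattice. Let $\Gamma_2<\Gamma(z^*)$ be its second largest value there. Some lattice point is within $\sqrt d\rho/2$ of the mode of $\Gamma$, so the choice of $H$ gives $e^{H/2}\Gamma(z^*)>\max\Gamma$.

The peak at $z^*$ gives the likelihood an $L^J$ norm of $w(\Gamma(z^*)+o(1))$. By (10), the norm over the rest of the space, even with weight $1+|u|$, is at most $(1+o(1))\max(\max\Gamma,\ w\Gamma_2)$. The ratio of the second norm to the first stays bounded away from one, from below, and $J\to\infty$. Hence $\sqrt T(\hat\theta_J-\theta_0)\to z^*$.

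The limiting lattice is at distance at least $\rho/4$ from the origin with probability at least $1/2$. For large $T$, therefore, $\sqrt T|\hat\theta_J-\theta_0|\ge k$ with probability at least $1/6$. The estimator is not $\sqrt T$-consistent in the final model. This completes the proof of Theorem 2.

**Case 3: $J_T$ is finite and unbounded.** Take

$$h(x)=1+\omega^{-1}\cos(\omega x_1),\qquad\omega=b\sqrt T\ge2,$$

with period $2\pi/\omega$. Since $|\nabla\log h|\le2$, we can fix $\varepsilon>0$ satisfying (9) before choosing $b$ and $T$. For the same reason, the score of the final model has all moments.

Fix $b$ and let $T\to\infty$ along a subsequence on which $J_T\to\infty$. For the relabeled observations, the angles $\phi_t=\omega(W_t-\theta_0)_1$ have density $(1+\omega^{-1}\cos\phi)/(2\pi)$. Consequently $\sum_te^{2i\phi_t}=O_p(\sqrt T)$, and

$$T^{-1/2}\sum_te^{i\phi_t}\Rightarrow\zeta_b=\zeta+\frac{\varepsilon}{2b}.$$

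Here $\zeta$ has independent $N(0,\varepsilon/2)$ real and imaginary parts, and is independent of the limit $\Delta$ of the normalized score of $M$.

Expand the logarithm of each factor in (11) to second order in $\omega^{-1}$. The second-order terms sum to a constant plus $o_p(1)$, and the remainder is $O(T\omega^{-3})$. Both statements hold uniformly in $u$, with two derivatives. Up to an additive constant, the log likelihood therefore converges in law, in $C^2$ on compact sets, to

$$\Lambda(u)=u'\Delta-\tfrac12u'\mathcal Iu+b^{-1}|\zeta_b|\cos(bu_1-\arg\zeta_b).$$

The product in (11) is uniformly $O_p(1)$, so the tail bound (10) persists.

The maximum of $\Lambda$ is a finite convex function of $\Delta$, and every maximizer is a subgradient. Since $\Delta$ has a density, the maximizer $u_b$ is almost surely unique. As $b\to\infty$, we have $u_b\to\mathcal I^{-1}\Delta$.

Put $\alpha_b=b(u_b)_1-\arg\zeta_b$. The first-order condition gives $\sin\alpha_b\to0$. The second-order condition $\mathcal I_{11}+b|\zeta_b|\cos\alpha_b\ge0$ then forces $\cos\alpha_b\to1$. With $e_1$ the first coordinate vector,

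$$-\Lambda''(u_b)=\mathcal I+b|\zeta_b|\cos(\alpha_b)\,e_1e_1'.$$

Almost surely this matrix is positive definite for large $b$, and the $(1,1)$ entry of its inverse tends to zero. Choose $b$ so that, with probability above $3/4$, it is positive definite and that entry is below $1/k$.

By Lemma 3 and the Skorokhod representation, $T(\hat\Omega_{J_T})_{11}<1/k$ with probability at least $1/2$, for large $T$ in the subsequence. The final model has finite information, so (S) fails in it. Together with Case 1, this completes the proof of Theorem 3. ∎
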